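# The Price of Round Blocks: a doubly exponential lower bound for Minecraft kernels with disjoint axis-aligned ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minecraft kernel models a spectral density with non-overlapping rectangular blocks. Its authors suggest axis-aligned ellipsoids for high input dimension $D$, because one Bessel function then replaces $D$ sinc factors. We determine the cost of this substitution when the blocks remain disjoint. For any fixed squared exponential, Matérn or rational quadratic kernel, and any fixed relative $L^1$ error below one in the spectral density, $\exp(\exp(\Theta(D)))$ ellipsoids are necessary and sufficient. Rectangles need at most $\exp(O(D\log D))$. If blocks are products of ellipsoids over a fixed grouping of the coordinates, a singly exponential number of blocks requires $\Omega(D/\log D)$ factors. Behind these results is a packing theorem: $Q$ disjoint axis-aligned ellipsoids in a cube, of arbitrary sizes and aspect ratios, fill at most a fraction $Ce^{-cD}\log(2Q)$ of it.

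## 1 INTRODUCTION

Spectral mixture kernels specify a stationary Gaussian process by assembling its spectral density from simple components. These may be Gaussians (Wilson and Adams, 2013; Parra and Tobar, 2017) or rectangular blocks (Tobar, 2019). The Minecraft kernel of Simpson et al. (2021) uses blocks with disjoint supports, so that the correlations between outputs can be set separately in each frequency band. They prove a density theorem for this family, without bounding the number of blocks.

In their §3.2, Simpson et al. propose ellipsoidal blocks for high-dimensional inputs. This shortens the formula for each component. However, ellipsoids do not tile, and the gaps between them must be filled by further ellipsoids. It is natural to ask how far the formula can be shortened before the number of components grows out of control.

Earlier work on packing does not appear to answer this. Equal balls have exponentially small packing density (Blichfeldt, 1929), which settles the case where all blocks share one shape. For unequal bodies, Larman (1966) and Maio and Ntalampekos (2020) study infinite packings in a fixed dimension, and de Laat (2016) studies the limit of widely separated sizes. In a Minecraft kernel, every block has $D$ free widths. We know of no earlier super-exponential lower bound that allows this freedom.

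Our central contribution is to show that, even with free widths, disjoint axis-aligned ellipsoids need doubly exponentially many components to approximate the standard isotropic spectra in $L^1$. We also determine the trade-off between rectangles and ellipsoids. Suppose the blocks are products of ellipsoids over fixed groups of coordinates, the largest of size $k\ge\log D$. Then the required number of blocks is $\exp(\exp(\Theta(k)))$.

The proof follows Blichfeldt's strategy of enlarging the bodies and bounding their overlap. We show that enlarged ellipsoids with a suitable common point must be almost ordered by scale. The resulting counting problem is a signed variant of one studied by Gowers and Long (2016), following Loh. Sawin and Tao proved a polynomial bound for the unsigned, linearly ordered version (see Fox et al., 2025, Proposition 1.6). We prove the variant we need directly, using entropy.

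In §2 we define the models and treat blocks of a common shape. The lower bounds are proved in §3 and the constructions are given in §4. We discuss limitations in §5.

## 2 BLOCK SPECTRAL KERNELS

Logarithms are natural unless marked otherwise. The letters $c$ and $C$ without subscripts denote positive absolute constants. We write $|E|$ for volume and $S(E)=\int_E S$.

### 2.1 From rectangles to ellipsoids

Throughout, an *ellipsoid* is open and axis-aligned:
$$E=\{\mu+w\odot u:\ |u|<1\},\qquad w_1,\dots,w_D>0,$$
where $\odot$ is the element-wise product. We call $u$ the *normalised position* of the point $\mu+w\odot u$.

Fix a partition of the coordinates into groups $I_1,\dots,I_g$, and let $k$ be the size of the largest group. A *block* is a product of ellipsoids, one for each group. A *model* with $Q$ blocks is a spectral density
$$f=\sum_{q=1}^Q A_q\mathbf 1_{E_q},$$
where the blocks $E_q$ are disjoint, $A_q\ge0$, and the weighted collection of blocks is symmetric about the origin. Its kernel is
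$$K(r)=\sum_{q=1}^Q A_q|E_q|\cos(r^\top\mu^q)\prod_{l=1}^g\Lambda_{|I_l|}\big(|(r\odot w^q)_{I_l}|\big),$$
where $\Lambda_n(t)=\Gamma(n/2+1)(2/t)^{n/2}J_{n/2}(t)$.

The case $k=1$ is the rectangular Minecraft kernel, and $k=D$ is the ellipsoidal proposal. With several outputs, the $A_q$ are positive semidefinite matrices. Each diagonal entry is then a scalar model on the same blocks, so our lower bounds apply to each output separately.

### 2.2 Targets and accuracy

Let $\gamma_t$ be the density of $\mathcal N(0,tI_D)$. A *target* is a spectral density
$$S=\int\gamma_t\,P(dt),\tag{1}$$
where $P$ is a probability measure on $(0,\infty)$. Its kernel is $\int e^{-t|r|^2/2}P(dt)$. Point masses give squared exponential kernels, inverse gamma laws give Matérn kernels, and gamma laws give rational quadratic kernels. Separate lengthscales for the inputs are also covered, since diagonal rescaling preserves our models.

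We measure the error by $\|S-f\|_1$. Simpson et al. use this norm in the proof of their density theorem and in their image experiment. The zero kernel has error one.

### 2.3 The case of a common shape

An elementary calculation shows what to expect. Let $\Delta_D$ be the optimal sphere packing density, and place $Q$ disjoint homothetic ellipsoids in the unit cube.

Those whose volumes lie within a factor $e$ of each other have total volume at most $e\Delta_D$. To see this, shrink them to a common size and repeat the cube periodically. Those of volume at most $\Delta_D/Q$ have total volume at most $\Delta_D$. The filled volume is therefore at most
$$\Delta_D\big(1+e\lceil\log(Q/\Delta_D)\rceil\big).\tag{2}$$
For example, $\Delta_{24}=\pi^{12}/12!$ (Cohn et al., 2017), so filling half of a 24-dimensional cube takes more than $10^{38}$ balls.

This argument works because there are only about $\log Q$ relevant sizes. With free widths, there are that many choices in each coordinate. The number of size classes exceeds $1/\Delta_D$ once $\log Q$ is a constant multiple of $D$, so counting classes gives only a singly exponential bound. We must show that different shapes obstruct one another.

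## 3 A LOWER BOUND FOR ARBITRARY ASPECT RATIOS

**Theorem 1.** *Fix $P$ and $\varepsilon\in(0,1)$. For $D\ge2$ and a partition whose largest group has size $k$, let $Q^*$ be the least number of blocks in a model with $\|S-f\|_1\le\varepsilon$. Then*
$$\log Q^*\le C_{P,\varepsilon}\,2^kD\log^2D.$$
*Moreover, there are $c_\varepsilon>0$ and $k_\varepsilon$, depending only on $\varepsilon$, such that*
$$\log Q^*\ge e^{c_\varepsilon k}\qquad\text{whenever }k\ge k_\varepsilon .$$

Thus $\log\log Q^*=\Theta(k)$ as $D\to\infty$ with $k\ge\log D$. Also, $Q^*\le\exp(D^{O(1)})$ holds exactly when $k=O(\log D)$. Since $g\ge D/k$, a singly exponential model needs $\Omega(D/\log D)$ factors per component, and this order suffices.

We prove the lower bound in this section and the upper bound in §4.

### 3.1 Sorting by scale

Consider words of length $D$ in which each letter consists of a sign and an integer level. For two words $i$ and $p$, let $N(i,p)$ be the fraction of coordinates at which they have the same sign and the level of $i$ is at most that of $p$.

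**Lemma 1.** *Suppose $m$ words use at most $L$ levels, and*
$$\min\{N(i,p),N(p,i)\}\le1/16\qquad\text{for all }i\ne p.$$
*Then $m\le(2L)^{768}$.*

*Proof.* For a nonempty subfamily $F$, let $\pi_j^F$ be the law of the $j$th letter of a uniformly random member. Let $H(F)$ be the entropy of $\pi_j^F$, averaged over $j$. Since $H(F)\le\log(2L)$, it suffices to show that
$$H(F)\ge\frac{\log n}{768},\qquad n=|F|.\tag{3}$$
We use induction on $n$. The case $n=1$ is trivial. For $n\ge2$ we split $F$ around a pivot.

For $p\in F$, put $B_p=\{i\in F:N(i,p)\le1/16\}$. Note that $p\notin B_p$. Every pair of distinct members has $i\in B_p$ or $p\in B_i$. Hence, among any $h$ members, one has $|B_p|\ge(h-1)/2$.

Let $F'$ consist of the $\lceil n/2\rceil$ members with the largest $|B_p|$. Apply the last observation to any $p\in F'$ together with $F\setminus F'$. This gives
$$|B_p|\ge\tfrac12\lfloor n/2\rfloor\ge n/6\qquad(p\in F').$$

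At each coordinate, at least half of the ordered pairs in $F'\times F'$ have equal signs. At least half of those have their levels in non-decreasing order. Therefore $\sum_{i,p\in F'}N(i,p)\ge|F'|^2/4$, and some $p\in F'$ satisfies
$$\sum_{i\in F}N(i,p)\ge|F'|/4\ge n/8.$$

Fix this $p$, and put $B=B_p$ and $\theta=|B|/n\in[1/6,1)$. Consider the event that the $j$th letter has the sign of $p$ and a level at most that of $p$. Averaged over $j$, its probability is at least $1/8$ under $\pi_j^F$ and at most $1/16$ under $\pi_j^B$. So the total variation distances $d_j$ between these two laws have average at least $1/16$. By Pinsker's inequality and convexity,
$$
\begin{aligned}
&H(F)-\theta H(B)-(1-\theta)H(F\setminus B)\\
&\quad=\frac1D\sum_j\Big[\theta\,\mathrm{KL}(\pi_j^B\|\pi_j^F)+(1-\theta)\,\mathrm{KL}(\pi_j^{F\setminus B}\|\pi_j^F)\Big]
\ge\frac{2\theta}{D}\sum_jd_j^2\ge\frac1{768}.
\end{aligned}
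$$
Apply the inductive hypothesis to $B$ and $F\setminus B$. Since
$$\theta\log(\theta n)+(1-\theta)\log((1-\theta)n)\ge\log n-\log2\ge\log n-1,$$
we obtain (3). ∎

### 3.2 The overlap of enlarged ellipsoids

Put $s_0=2^{-21}$. Call a point $u$ of the open unit ball *spread* if
$$\sum_{j\in J}u_j^2\ge4s_0\qquad\text{for every set }J\text{ of more than }D/16\text{ coordinates.}$$

**Lemma 2.** *The points that are not spread occupy at most a fraction $68/D$ of the unit ball.*

*Proof.* Write a uniform point as $u=RZ/|Z|$, with $Z$ standard Gaussian. We have $\Pr(R^2<1/2)=2^{-D/2}\le2/D$. Chebyshev's inequality gives $\Pr(|Z|^2>2D)\le2/D$.

Each event $|Z_j|\le1/64$ has probability at most $1/64$. By Chebyshev's inequality again, more than $D/32$ of them occur with probability at most $64/D$.

Outside these three exceptional events, every $J$ with $|J|>D/16$ satisfies
$$\sum_{j\in J}u_j^2\ge\frac D{32}\cdot\frac1{64^2}\cdot\frac1{4D}=4s_0.\qquad∎$$

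The next lemma is the geometric core of the argument. Its exponent does not depend on $D$.

**Lemma 3.** *Let $E_1,\dots,E_m$ be disjoint ellipsoids, and let $0\le s\le s_0$. Suppose that a point $y$ can be written as*
$$y=\mu^i+e^s\,w^i\odot u^i\qquad(1\le i\le m),$$
*with every $u^i$ spread. Suppose also that $a\le|y_j-\mu_j^i|\le aR$ for all $i,j$, where $a>0$ and $R\ge1$. Then*
$$m\le(2\log_2R+4)^{768}.$$

*Proof.* Give $E_i$ the word whose $j$th letter has the sign of $\mu^i_j-y_j$ and level $\lfloor\log_2|\mu^i_j-y_j|\rfloor$. At most $\log_2R+2$ levels occur, so it suffices to verify the hypothesis of Lemma 1.

Suppose that $N(i,p)$ and $N(p,i)$ both exceed $1/16$ for some $i\ne p$. Define a point $x$ by
$$x_j=\operatorname{median}(y_j,\mu_j^i,\mu_j^p).$$
In every coordinate, $|x_j-\mu^i_j|\le|y_j-\mu^i_j|$.

Let $J$ be the set of coordinates counted by $N(i,p)$. For $j\in J$, the two centres lie on the same side of $y_j$, and $|\mu^i_j-y_j|<2|\mu^p_j-y_j|$. Hence $|x_j-\mu^i_j|\le\frac12|y_j-\mu^i_j|$. It follows that
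$$\sum_j\Big(\frac{x_j-\mu^i_j}{w^i_j}\Big)^2\le e^{2s}\Big(|u^i|^2-\frac34\sum_{j\in J}(u^i_j)^2\Big)\le e^{2s_0}(1-3s_0)<1.$$
Thus $x\in E_i$. By symmetry $x\in E_p$, which contradicts disjointness. ∎

### 3.3 Filling a cube

We can now extend the form of (2) to arbitrary aspect ratios.

**Theorem 2.** *Any $Q$ disjoint axis-aligned ellipsoids contained in $[0,1]^D$ have total volume*
$$V\le Ce^{-cD}\log(2Q).$$

*Proof.* By adjusting $C$, we may assume $D\ge136$. Put $\delta=e^{-D}/(2DQ)$. Let $G_q$ consist of the points $x\in E_q$ that have spread normalised position and satisfy $|x_j-\mu^q_j|\ge\delta$ for all $j$. Each of the $DQ$ excluded slabs has volume at most $2\delta$ in the cube. By Lemma 2,
$$\sum_q|G_q|\ge V/2-e^{-D}.$$

Let $T_q$ be the dilate of $G_q$ by $e^{s_0}$ about $\mu^q$. Its points satisfy $\delta\le|y_j-\mu_j^q|\le1$. The integer translates of all the $E_q$ are disjoint. By Lemma 3, each point therefore lies in at most $M^{768}$ integer translates of the sets $T_q$, where
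$$M=2\log_2(1/\delta)+4\le CD\log(2Q).$$
Integrating this bound over the cube gives $e^{s_0D}\sum_q|G_q|\le M^{768}$. Consequently $V\le4e^{-s_0D}M^{768}$. Since $V\le1$,
$$V\le V^{1/768}\le2Me^{-s_0D/768}.$$
The factor $D$ in $M$ is absorbed by taking $c<s_0/768$. ∎

### 3.4 Fitting a spectral density

Theorem 2 does not apply directly to the targets (1), since one large ellipsoid can contain almost all their mass. We must also use the fact that the model is constant on each block.

The idea is to move each point along the ray from the centre of its ellipsoid. If moving outward increases the mass quickly, Lemma 3 applies. Otherwise, moving inward reveals much more mass inside the same ellipsoid.

**Theorem 3.** *Let $S$ be any target of the form (1). Let $f$ be any linear combination of the indicators of at most $Q$ disjoint axis-aligned ellipsoids, where $Q\ge1$. Then*
$$\|S-f\|_1\ge1-C\left(\frac{\log D+\log\log(16Q)}{D}\right)^{1/4}.$$

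*Proof.* Set
$$\lambda=\log\big(D\log(16Q)\big)>1,\qquad\eta=500\sqrt{\lambda/D},\qquad\tau=\eta^{-1/2},\qquad\delta=\frac1{QD^3}.$$
We must show that the error is at least $1-C/\tau$. We may assume $\eta\le40s_0$, since otherwise this holds trivially for large $C$. Note that $\eta^2D\ge20$ and $1/D\le1/\tau$.

**Step 1: reduction to outer halves.** Choose $\rho_q>0$ so that
$$O_q=\{x\in E_q:|x|>\rho_q\}$$
has half the volume of $E_q$. For every constant $A$,
$$\int_{E_q}|S-A|\ge\int_{E_q\setminus O_q}(S-A)+\int_{O_q}(A-S)=S(E_q)-2S(O_q).$$
Adding the error outside the ellipsoids gives
$$\|S-f\|_1\ge1-2\sum_qS(O_q).\tag{4}$$

We record two facts. First, $S$ is radially decreasing, so
$$S(W)\le2\,\frac{|W|}{|E_q|}\,S(E_q)\qquad\text{for measurable }W\subset O_q.\tag{5}$$
Second, $|\mu^q|\le\rho_q$. Otherwise the ball of radius $\rho_q$ would miss both a half-space bounded by a hyperplane through $\mu^q$ and a neighbourhood of $\mu^q$. It would then contain less than half of $E_q$. Hence
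$$|x-\mu^q|\le2|x|\qquad(x\in O_q).\tag{6}$$

**Step 2: discarding atypical points.** Let $X=\sqrt T\,Z$, where $T\sim P$ and $Z$ is an independent standard Gaussian vector. Then $X$ has density $S$. For $x\ne0$, put $b(x)=\mathbb E[1/T\mid X=x]$, which is finite. Jensen's inequality gives
$$\frac{S(y)}{S(x)}=\mathbb E\Big[e^{-(|y|^2-|x|^2)/(2T)}\,\Big|\,X=x\Big]\ge e^{-b(x)(|y|^2-|x|^2)/2}.\tag{7}$$

Discard from each $O_q$ the points $x$ of the following three kinds.

- *The normalised position $u$ is not spread, or $|u|\le e^{-\tau/D}$.* By Lemma 2 and (5), these points have total mass at most $2(68/D+e^{-\tau})$.
- *We have $b(x)|x|^2>2D$.* The variable $b(X)|X|^2=\mathbb E[|Z|^2\mid X]$ has mean $D$ and variance at most $2D$. These points therefore have mass at most $2/D$.
- *We have $|x_j-\mu^q_j|<\delta|x|$ for some $j$.* The event $|Z|^2>2D$ has probability at most $2/D$. Outside it, and given $T$, each pair $(q,j)$ confines $Z_j$ to an interval of length $2\delta\sqrt{2D}$. These points have total mass at most $2/D+2\delta QD^{3/2}\le4/D$.

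The discarded mass is at most $C/\tau$. Let $G_q$ be what remains of $O_q$.

**Step 3: moving along rays.** For $x\in G_q$ and $|s|\le1$, write
$$z=x-\mu^q,\qquad x_s=\mu^q+e^sz,\qquad\alpha(x)=1-\frac{b(x)\,x^\top z}{D}.$$
Using (6), together with $|e^s-1-s|\le s^2$ and $|e^s-1|\le2|s|$, we get
$$|x_s|^2-|x|^2\le2s\,x^\top z+20s^2|x|^2.$$
Since $b(x)|x|^2\le2D$, inequality (7) yields
$$e^{Ds}S(x_s)\ge S(x)\exp\big(D(\alpha(x)s-20s^2)\big).\tag{8}$$
Here $e^{Ds}$ is the Jacobian of $x\mapsto x_s$. Split $G_q$ into $G_q^-$, where $\alpha\le\eta$, and $G_q^+$, where $\alpha>\eta$.

**Step 4: moving $G_q^-$ inward.** Take $s=-l\tau/D$ for $l=0,\dots,\lfloor\tau\rfloor$. Then $|s|\le1/(\eta D)\le1$. On $G_q^-$, the exponent in (8) is at least
$$-1-\frac{20}{\eta^2D}\ge-2.$$
Each image of $G_q^-$ therefore has mass at least $e^{-2}S(G_q^-)$. The images lie in the disjoint layers
$$e^{-(l+1)\tau/D}<|u|<e^{-l\tau/D}$$
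of $E_q$, and there are at least $\tau$ of them. Thus $\tau e^{-2}S(G_q^-)\le S(E_q)$, and
$$\sum_qS(G_q^-)\le e^2/\tau.$$

**Step 5: moving $G_q^+$ outward.** Take $s=\eta/40\le s_0$, and let $T_q$ be the image of $G_q^+$. On $G_q^+$, the exponent in (8) is at least $D\eta^2/80=3125\lambda$. Hence
$$S(T_q)\ge e^{3125\lambda}S(G_q^+).$$

If $y=x_s\in T_q$, then $|y-x|\le4s|x|\le|x|/2$, so $|y|/2\le|x|\le2|y|$. By (6) and the third discarding rule,
$$\delta|y|/2\le|y_j-\mu_j^q|\le8|y|\qquad\text{for all }j.$$
These bounds do not depend on $q$, so Lemma 3 applies at $y$ with $R=16QD^3$. We have
$$2\log_2R+4\le7D\log(16Q)\le e^{3\lambda}.$$
Each point therefore lies in at most $e^{2304\lambda}$ of the sets $T_q$. As $S$ has total mass one,
$$\sum_qS(G_q^+)\le e^{-3125\lambda}e^{2304\lambda}\le1/D\le1/\tau.$$

Steps 2, 4 and 5 give $\sum_qS(O_q)\le C/\tau$, and (4) completes the proof. ∎

In particular, with $\exp(\exp(o(D)))$ disjoint axis-aligned ellipsoids, the best error tends to that of the zero kernel.

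### 3.5 Products of ellipsoids

*Proof of the lower bound in Theorem 1.* Fix all coordinates outside the largest group. Almost every such slice of $S$, after normalisation, is a target of the form (1) in dimension $k$, with a reweighted mixing measure. The nonempty slices of the blocks are disjoint ellipsoids.

Theorem 3 is uniform in the mixing measure, so we may apply it to each slice and integrate. For a model with $Q$ blocks and error at most $\varepsilon$, this gives
$$\varepsilon\ge1-C\left(\frac{\log k+\log\log(16Q)}k\right)^{1/4}.$$
Hence $\log(16Q)\ge k^{-1}\exp\big((1-\varepsilon)^4k/C^4\big)$. For large $k$, the claim follows with $c_\varepsilon=(1-\varepsilon)^4/(2C^4)$. ∎

## 4 CONSTRUCTIONS

We now show that the doubly exponential order is attained, and then describe a way to avoid it. Both constructions use standard ideas.

### 4.1 Filling the gaps recursively

**Lemma 4.** *For $0<\theta\le1/4$, a fraction at least $1-2\theta$ of $[0,1]^d$ can be filled by at most $\exp(Cd\,2^d\log^2(d/\theta))$ disjoint balls.*

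*Proof.* Put $\rho=1/(4d)$ and take a maximal $2\rho$-separated subset of $[\rho,1-\rho]^d$. The open balls of radius $\rho$ about its points are disjoint, and their doubles cover the smaller cube. Their total volume is thus
$$v\ge2^{-d}(1-2\rho)^d\ge2^{-d-1}.$$

Divide the unit cube into cells of side $1/n$, where $n=\lceil8d^{5/2}/\theta\rceil$. Each cell has diameter at most $\rho\theta/(2d)$. The cells that meet a ball therefore have total volume $v'$ with
$$v\le v'\le(1+\theta/(2d))^dv\le(1+\theta)v.$$

Repeat the construction inside each of the other cells. After $h=\lceil2^{d+1}\log(1/\theta)\rceil$ rounds, the filled volume is
$$\frac v{v'}\big(1-(1-v')^h\big)\ge\frac{1-\theta}{1+\theta}\ge1-2\theta.$$
Every ball contains a cube of side $n^{-h}$, so there are at most $n^{dh}$ balls. ∎

Together with Theorem 2, this shows that the least number of disjoint axis-aligned ellipsoids filling half a cube is $\exp(\exp(\Theta(D)))$.

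*Proof of the upper bound in Theorem 1.* Choose $0<t_-<t_+$ with $P([t_-,t_+])\ge1-\varepsilon/8$. Take a grid of mesh $h$ on $[-R,R]^D$, where $R$ is a multiple of $h$. Replace each $\gamma_t$ by its cell averages, and by zero outside the grid.

Averaging in one coordinate is an $L^1$ contraction, and it changes $\gamma_t$ by at most $h\|\partial_j\gamma_t\|_1\le h/\sqrt t$. The error for $\gamma_t$ is therefore at most
$$hD/\sqrt t+Dt/R^2,$$
and it never exceeds $2$. Choose $h$ of order $1/D$ and $R$ of order $\sqrt D$ so that the displayed bound is at most $\varepsilon/4$ on $[t_-,t_+]$. Integrating over $P$ gives a rectangular model with error at most $\varepsilon/2$, mass at most one, and $\exp(O_{P,\varepsilon}(D\log D))$ cells.

In each cell, apply Lemma 4 to every group of coordinates with $\theta=\varepsilon/(4D)$, and take all products of the resulting balls. Keep the amplitude of the cell, and use mirror images in opposite cells. The blocks fill a fraction at least $1-2g\theta\ge1-\varepsilon/2$ of each cell, so the error increases by at most $\varepsilon/2$. The logarithm of the number of blocks per cell is at most
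$$C\sum_l|I_l|\,2^{|I_l|}\log^2(4D^2/\varepsilon)=O_\varepsilon(2^kD\log^2D).\qquad∎$$

The second half of this proof leaves the amplitudes unchanged, so it also converts multi-output rectangular models.

### 4.2 Nested blocks

For the same targets, the obstruction disappears if the blocks may be nested.

**Proposition 1.** *For fixed $P$ and $\varepsilon\in(0,1)$, error at most $\varepsilon$ is attained by a non-negative combination of the indicators of $O_{P,\varepsilon}(D)$ concentric balls. Equivalently, it is attained by a central ball and $O_{P,\varepsilon}(D)$ disjoint spherical shells.*

*Proof.* Let $X=\sqrt T\,Z$ as before. Since $|Z|/\sqrt D\to1$ in probability, there are $0<a<a'$, independent of $D$, such that $|X|/\sqrt D\in[a,a']$ with probability at least $1-\varepsilon/2$.

Put $\kappa=e^{\varepsilon/(2D)}$ and $\rho_l=a\sqrt D\,\kappa^l$. Let $n$ be the first index with $\rho_n\ge a'\sqrt D$, so that $n=O_{P,\varepsilon}(D)$. For $|x|\le\rho_n$, let $f(x)$ be the value of $S$ at the smallest radius $\rho_l\ge|x|$ with $l\ge0$. Set $f=0$ elsewhere.

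This function has the required form, and $f\le S$. Also, $f(x)\ge S(\kappa x)$ whenever $\kappa|x|\in[\rho_0,\rho_n]$. Thus
$$\int f\ge e^{-\varepsilon/2}(1-\varepsilon/2)\ge1-\varepsilon.\qquad∎$$

Table 1 collects the results.

*Table 1: Components needed for a fixed target of the form (1) and a fixed spectral $L^1$ error in $(0,1)$, as $D\to\infty$. All blocks are axis-aligned.*

| Components | Special functions per component | Number of components |
|---|---|---|
| Disjoint rectangles | $D$ | at most $\exp(O(D\log D))$ |
| Disjoint products of ellipsoids over fixed groups of size $k\ge\log D$ | $D/k$ | $\exp(\exp(\Theta(k)))$ |
| Disjoint ellipsoids | $1$ | $\exp(\exp(\Theta(D)))$ |
| Disjoint concentric shells | $2$ | at most $O(D)$ |

## 5 CONCLUSIONS

Replacing the rectangles of the Minecraft kernel by disjoint axis-aligned ellipsoids raises the number of components needed for the standard isotropic spectra from at most singly exponential to doubly exponential. Optimising the widths of each block does not prevent this. Grouping the coordinates can shorten the product of sinc functions by a factor of order $\log D$, and no more, while keeping the count singly exponential. For these targets, shells retain both disjoint supports and a short Bessel formula with only linearly many components.

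The lower bounds are asymptotic. Our proof of Theorem 2 gives a constant $c$ below $10^{-9}$, so at practical dimensions only the common-shape bound (2) is numerically informative. The results also concern the spectral $L^1$ norm, and do not address weaker criteria such as accuracy on a bounded set of lags. We leave open the best constant in Theorem 2, and whether the theorem holds when each ellipsoid may be rotated independently.
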